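# Posterior limits of Pólya urn mixtures with equal weights: a transition at the scale Mσ and the choice of the bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

The mixture model of Bhattacharya (2008) gives equal weights to $M$ normal kernels whose means are drawn from a Pólya urn. Mukhopadhyay and Bhattacharya (2012) let $M$ grow with the sample size while the prior drives the kernel scale $\sigma$ to zero. We ask where the posterior then places the $M$ means. We prove that their empirical distribution has a limit, which depends on the prior only through $\lambda=\lim M\sigma$. The limit is the true density $f_0$ if $\lambda=\infty$, and is proportional to $f_0^{1/3}$ if $\lambda=0$. For every intermediate $\lambda$ we obtain it explicitly, in terms of the Dedekind eta function. Hence the model is weakly consistent at a non-uniform $f_0$ exactly when $M\sigma\to\infty$. Neither the model of Escobar and West (1995) nor the version with random weights has this transition. We also determine the scale that the posterior selects when it is free to choose. For truncated densities and $M\log n=o(\sqrt n)$, this scale is asymptotic to $\sqrt{\log M}/(2\pi M\min f_0)$, and we obtain the leading term of the resulting Kullback–Leibler loss.

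## 1 Introduction

In most Bayesian mixture models the locations and the weights of the components are separate parameters. When the weights are equal, the locations have two tasks. They must be distributed like the data, and they must lie close enough together to leave no gaps between the kernels. These tasks conflict where the data are sparse. This paper determines how the posterior resolves the conflict.

### 1.1 Two mixtures based on the Pólya urn

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density and $\phi=\phi_1$. Let $F\sim DP(\alpha G_0)$ be a Dirichlet process with precision $\alpha$ and base measure $G_0$.

#### 1.1.1 The EW model

In the common-scale version of the model of Escobar and West (1995), abbreviated EW, each observation has its own mean. Thus $Y_i\sim N(\theta_i,\sigma^2)$ independently, where $\theta_1,\dots,\theta_n$ is a sample from $F$.

#### 1.1.2 The SB model

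In the model of Bhattacharya (2008), abbreviated SB, one draws a sample $\Theta=(\theta_1,\dots,\theta_M)$ from $F$. Given $(\Theta,\sigma)$, the observations are independent with density

$$p_{\Theta,\sigma}=\phi_\sigma*\mu_\Theta,\qquad \mu_\Theta=\frac1M\sum_{j=1}^M\delta_{\theta_j}.$$

### 1.2 The question

Mukhopadhyay and Bhattacharya (2012), whom we call MB, compare these models when $M=M_n\to\infty$ and the prior confines $\sigma$ below a sequence $\sigma_n\to0$. Their error bounds improve as $\sigma_n$ decreases, and their Theorem 5.3 asserts that the two models lead to a common limit. However, for fixed $M$ and very small $\sigma$, the SB likelihood reduces to the $k$-means criterion, and $k$-means centres are not distributed like the data. What, then, is the posterior limit of $\mu_\Theta$ when $M\to\infty$ and $\sigma\to0$ together?

### 1.3 Discussion of earlier work

The two extreme regimes have well-known counterparts. Optimal scalar quantizers have point density proportional to $f_0^{1/3}$ (Panter and Dite, 1951; Bucklew, 1984; Graf and Luschgy, 2000). At the other extreme, Ghosal and van der Vaart (2007) obtain posterior contraction for Dirichlet mixtures with shrinking bandwidth and no bound on the number of components.

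Between these extremes, the equal-weight likelihood is the free energy of deterministic annealing (Rose, 1998). Kearns, Mansour and Ng (1997) compare hard and soft assignments, and Lakshmanan and Pichler (2023) study soft quantization and its collapse under strong regularization. Serov, Balanov and Bendory (2026) study equal-weight mixtures with misspecified variance and a fixed number of components. We know of no earlier limit law for the centres in the joint limit, either for a posterior or for the best approximating mixture.

Ma, Wu and Yang (2024) determine, up to constant factors, how many freely weighted components are needed to approximate normal mixtures. In our regime their error is exponentially small in $M^2\sigma^2$. Locating the posterior bandwidth requires the exact constant in such an exponent, for equal weights and for the given $f_0$.

## 2 Overview of the results

Our main result is Theorem 4.2, which identifies the limit of $\mu_\Theta$ for every $\lambda\in[0,\infty]$. It allows any $M_n\to\infty$ with $M_n=o(n/\log n)$, well beyond the range $M_n=o(\sqrt n)$ used by MB. Our second main result, Theorem 6.1, gives the bandwidth selected by the posterior with its exact constant.

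Section 3 states the assumptions. Section 4 gives the limits of the mixing distributions, first for EW and then for SB. Section 5 deduces the limits of the density estimators of MB, which corrects their comparison. Section 6 treats the free bandwidth and Section 7 treats random weights. All proofs are in the supplement, whose sections carry the prefix "S-".

## 3 Assumptions on the true distribution and the priors

### 3.1 The true distribution

The data $\boldsymbol Y_n=(Y_1,\dots,Y_n)$ are a sample from a density $f_0$ that vanishes outside $I=[-a,a]$. Its restriction to $I$ is continuous and positive. We put $f_*=\min_I f_0$. The truncated normal mixtures considered by MB have these properties, and are also Lipschitz on $I$.

### 3.2 The priors

The measure $G_0$ is carried by a compact interval $\mathbb S$, and has a density bounded away from zero on a neighbourhood of $I$. We assume $\alpha=\alpha_n\ge1$ and $M=M_n\to\infty$. The scale $\sigma$ is a priori independent of the other parameters. Except in Section 6,

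$$\sigma/\sigma_n\sim G,\qquad \sigma_n\to0,\qquad G((0,1])=1,\qquad 1\in\operatorname{supp}G. \tag{3.1}$$

For a fixed $G$, the conditions in Section 4.1 of MB force the last two properties.

We write $\Pi$ for the prior. A quantity *converges a posteriori* to $x$ if the posterior probability of each neighbourhood of $x$ tends to one, in probability under $f_0$. Probability measures carry the weak topology, and we identify a density with its measure.

## 4 Posterior limits of the mixing distributions

### 4.1 The limit under the EW model

**Theorem 4.1.** *Under the assumptions of Section 3, in the EW model $n^{-1}\sum_i\delta_{\theta_i}$ converges a posteriori to $f_0$.*

*Proof.* See Section S-2.1. ∎

This elementary result holds however fast $\sigma_n$ decreases, because most $\theta_i$ are forced to lie close to $Y_i$.

### 4.2 The limit under the SB model

For $t>0$ define

$$\psi(t)=-\sum_{l\ge1}\log\bigl(1-e^{-4\pi^2lt^2}\bigr),\qquad B(t)=1-t\psi'(t)=1+\sum_{l\ge1}\frac{8\pi^2lt^2}{e^{4\pi^2lt^2}-1}.$$

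In terms of the Dedekind eta function, $\psi(t)=-\log\eta(2\pi it^2)-\pi^2t^2/6$. Both $\psi$ and $B$ are strictly decreasing, with $\psi(\infty)=0$ and $B(\infty)=1$. Comparing the sums with integrals gives

$$t^2\psi(t)\to\tfrac1{24},\qquad t^2B(t)\to\tfrac1{12}\qquad(t\to0). \tag{4.1}$$

For $0<\lambda<\infty$, the map $r\mapsto r/B(\lambda r)$ is an increasing homeomorphism of $(0,\infty)$. Hence there is exactly one probability density $\rho_\lambda$ on $I$ such that, for some constant $c_\lambda>0$,

$$\frac{\rho_\lambda(x)}{B(\lambda\rho_\lambda(x))}=c_\lambda f_0(x),\qquad x\in I. \tag{4.2}$$

Put $\rho_0=f_0^{1/3}/\int f_0^{1/3}$ and $\rho_\infty=f_0$. Each $\rho_\lambda$ is continuous and positive on $I$.

**Theorem 4.2.** *In addition to the assumptions of Section 3, suppose that*

$$M_n\log(2+M_n/\alpha_n)=o(n),\qquad M_n\sigma_n\to\lambda\in[0,\infty].$$

*Then in the SB model $\mu_\Theta$ converges a posteriori to $\rho_\lambda$.*

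*Proof.* See Section S-2.2. ∎

The proof identifies the cost of the gaps between kernels. Where the means have density $\rho$, there are $\lambda\rho$ of them per bandwidth. Lemma S-1.2 shows that equal spacing is the best local arrangement, and that the remaining ripple costs $\psi(\lambda\rho)$ in log-likelihood per observation. For $0<\lambda<\infty$, Lemmas S-2.1 to S-2.3 then give

$$\min_\Theta KL(f_0,p_{\Theta,\sigma_n})\longrightarrow\min_\rho\int_I f_0\Bigl\{\log\frac{f_0}{\rho}+\psi(\lambda\rho)\Bigr\},$$

where $KL$ is the Kullback–Leibler divergence and $\rho$ ranges over densities. Equation (4.2) is the Euler–Lagrange equation of the right side.

*Remark 1:* For finite $\lambda$, the ratio $\rho_\lambda/f_0$ is a strictly decreasing function of $f_0$. The posterior therefore moves mass from dense regions to sparse ones. For example, if $f_0$ is $N(0,k^2)$ truncated to $I$, then $\rho_0$ is $N(0,3k^2)$ truncated to $I$.

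*Remark 2:* Since $\sigma\to0$, the fitted density $p_{\Theta,\sigma}$ has the same weak limit as $\mu_\Theta$. Passing to subsequences shows that, for non-uniform $f_0$, it is weakly consistent if and only if $M_n\sigma_n\to\infty$. Within the stated range, neither $\alpha_n$ nor $G_0$ affects the limit.

*Remark 3:* At $t=0.1,\ 0.2,\ 0.3,\ 0.5$, the values of $B(t)$ are about $8.37,\ 2.21,\ 1.22,\ 1.001$. The limiting distortion is thus negligible once $\lambda f_*\ge1/2$.

*Remark 4:* The proof uses (3.1) only through three facts: $\sigma_n\to0$; $\Pi(\sigma>\sigma_n\mid\boldsymbol Y_n)\to0$; and $\log\Pi((1-\epsilon)\sigma_n\le\sigma\le\sigma_n)=o(n)$ for each $\epsilon>0$.

## 5 Comparison of the two density estimators

MB smooth the fitted means with a wider, truncated kernel. For $k>0$ and $y\in I$, put

$$w_k(\theta)=\int_I\phi_k(x-\theta)\,dx,\qquad T_k\mu(y)=\int\frac{\phi_k(y-\theta)}{w_k(\theta)}\,d\mu(\theta).$$

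Let $\hat k_n$ be statistics, bounded away from zero, that converge in probability to some $k>0$. The estimators of MB are

$$\hat f_{EW}=T_{\sigma+\hat k_n}\Bigl(\frac{\alpha_nG_0+\sum_i\delta_{\theta_i}}{\alpha_n+n}\Bigr),\qquad \hat f_{SB}=T_{\sigma+\hat k_n}\mu_\Theta.$$

The Bayesian $MISE$ of an estimator $\hat f$ is the posterior expectation of $\int(\hat f-f_0)^2f_0$.

**Theorem 5.1.** *Assume the conditions of Theorem 4.2 and $\alpha_n=o(n)$. Then $\hat f_{EW}\to T_kf_0$ and $\hat f_{SB}\to T_k\rho_\lambda$ a posteriori, uniformly on $I$. Moreover, in probability and in mean,*

$$MISE(EW)\to\int(T_kf_0-f_0)^2f_0,\qquad MISE(SB)\to\int(T_k\rho_\lambda-f_0)^2f_0.$$

*The two limiting densities coincide if and only if $\lambda=\infty$ or $f_0$ is uniform. The limit of $MISE(EW)$ is zero if and only if $f_0\propto w_k$ on $I$.*

*Proof.* See Section S-3. ∎

*Remark 1:* Consequently the common limit asserted in Theorem 5.3 of MB fails for finite $\lambda$ and non-uniform $f_0$. Their proof applies the mean value theorem for integrals to a difference of two posterior densities, which need not have constant sign. The convergence of $MISE(EW)$ to zero in their Theorem 6.1 also fails in general, for instance at every asymmetric $f_0$.

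*Remark 2:* MB propose $\alpha_n=n^\omega$, $M_n=n^b$ and $\sigma_n^2=n^{-t}$, with $0<\omega<b<1/2$ and $t>0$. The limit of $\mu_\Theta$ is then $f_0$, $\rho_1$ or $\rho_0$, according as $t<2b$, $t=2b$ or $t>2b$. In particular, every $t\ge1$ gives the cube-root law.

## 6 The bandwidth selected by the posterior

We now drop (3.1) and let the data choose $\sigma$. A large $\sigma$ blurs the jumps of $f_0$ at $\pm a$, whereas a small $\sigma$ leaves a ripple in the interior.

The cost of a jump is described by an absolute constant. Let $\Lambda(v)=v-1-\log v$. For a non-negative Radon measure $\nu$ on $\mathbb R$, put

$$\mathcal E(\nu)=\int_{-\infty}^0\phi*\nu+\int_0^\infty\Lambda(\phi*\nu),\qquad \kappa=\inf_\nu\mathcal E(\nu).$$

Lemma S-4.1 shows that $0<\kappa<\infty$. We do not have a closed form for $\kappa$. Define

$$\sigma_n^*=\frac{\sqrt{\log M_n}}{2\pi f_*M_n},\qquad \Gamma=\kappa\{f_0(-a)+f_0(a)\}.$$

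**Theorem 6.1.** *Make the assumptions of Section 3 other than (3.1). Suppose that $f_0$ is Lipschitz on $I$, that $M_n\log n=o(\sqrt n)$, and that for every $\epsilon>0$*

$$\log\Pi\bigl(\sigma_n^*\le\sigma\le(1+\epsilon)\sigma_n^*\bigr)=o(n\sigma_n^*). \tag{6.1}$$

*Then in the SB model, a posteriori,*

$$\frac{\sigma}{\sigma_n^*}\to1,\qquad \frac{KL(f_0,p_{\Theta,\sigma})}{\sigma_n^*}\to\Gamma.$$

*Proof.* See Section S-4. ∎

*Remark 1:* Condition (6.1) holds for every fixed prior whose density is at least $e^{-C/\sigma}$ near zero. Examples are the gamma, half-Cauchy and inverse gamma priors on $\sigma$.

*Remark 2:* The posterior makes $M\sigma$ grow like $\sqrt{\log M}$, just inside the consistent regime. Thus an ordinary fixed prior on $\sigma$, with $p_{\Theta,\sigma}$ itself as the estimator, avoids both biases in Theorem 5.1.

*Remark 3:* The factor $1/f_*$ is a consequence of the equal weights. The means are farthest apart where $f_0$ is smallest, and the common bandwidth has to bridge those gaps.

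## 7 The SB model with random weights

Section 10 of MB replaces $\mu_\Theta$ by $\sum_j\pi_j\delta_{\theta_j}$, with independent Dirichlet weights. We take $(\pi_1,\dots,\pi_M)\sim\mathrm{Dirichlet}(1,\dots,1)$.

**Theorem 7.1.** *Under the assumptions of Section 3, if $M_n=o(n)$, then $\sum_j\pi_j\delta_{\theta_j}$ converges a posteriori to $f_0$.*

*Proof.* See Section S-2.1. ∎

For finite $\lambda$ and non-uniform $f_0$, this modification therefore changes the limit. It agrees with EW and differs from SB.

## Description of the supplement

Section S-1 proves an extremal inequality on the circle. Section S-2 proves the results of Sections 4 and 7. Sections S-3 and S-4 prove Theorems 5.1 and 6.1.

# Supplementary Material

We write $p=p_{\Theta,\sigma}$. The letters $c,C$ denote positive constants that do not depend on $n$. Limits may be taken along subsequences. Three elementary facts will be used repeatedly.

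First, a sum of exponentials is log-convex, so that

$$y\mapsto\log p(y)+\frac{(y-x)^2}{2\sigma^2}\quad\text{is convex for every }x. \tag{S.1}$$

Second, considering the event that every urn draw is a fresh draw from $G_0$ gives

$$\Pi(\Theta\in\cdot)\ge\Bigl(\frac{\alpha}{\alpha+M}\Bigr)^MG_0^{\otimes M}(\cdot). \tag{S.2}$$

Third, if $\Pi(A)>0$, Jensen's inequality gives

$$\log\int\prod_ip(Y_i)\,d\Pi\ge\log\Pi(A)+\sum_i\int\log p(Y_i)\,d\Pi(\cdot\mid A). \tag{S.3}$$

## S-1 An extremal inequality on the circle

This section belongs to the theory of optimal quadrature for variation diminishing kernels; see Zhensykbaev (1981), Nguyen Thi Thieu Hoa (1986) and Babenko (1987). We borrow from that theory the method of counting zeros of an extremal function and comparing it with a translate. We claim no novelty for this step, but prove the form we need. Faulhuber and Steinerberger (2023) study the related problem for the minimum of a periodic sum of Gaussians.

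Let $\mathbb T=\mathbb R/L\mathbb Z$. Convolution with $\phi_\sigma$ now means convolution with its periodization. For a signed measure $\nu$, let $S(\nu)$ be its number of cyclic sign changes. This is zero if $\nu$ has one sign. Otherwise it is the least even number of consecutive arcs, possibly single points, that partition $\mathbb T$ and on which $\nu$ is alternately non-negative and non-positive.

We use the classical inequality $S(\phi_\sigma*\nu)\le S(\nu)$ (Pólya, 1933; Karlin, 1968, Chapter 9). It extends from functions to the measures used below on replacing atoms by narrow bumps.

**Lemma S-1.1.** *If $\nu\ne0$, then $\phi_\sigma*\nu$ has at most $S(\nu)$ zeros on $\mathbb T$, counted with multiplicity.*

*Proof.* The function $u(x,t)=(\phi_{\sqrt t}*\nu)(x)$ is analytic for $t>0$ and satisfies $u_t=u_{xx}/2$. Its Fourier coefficients show that $u(\cdot,\sigma^2)\not\equiv0$. At a zero $x_0$ of multiplicity $d$, Taylor expansion gives

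$$u(x_0+\epsilon y,\sigma^2-\epsilon^2)=b\,\epsilon^dHe_d(y)+O(\epsilon^{d+1}),\qquad b\ne0,$$

locally uniformly in $y$. The Hermite polynomial $He_d$ has $d$ simple real zeros. So for small $\epsilon$, the function $u(\cdot,\sigma^2-\epsilon^2)$ changes sign at least $d$ times near $x_0$. In total it changes sign at most $S(\nu)$ times. ∎

Put $\vartheta_t(v)=\sum_{l\in\mathbb Z}\phi_t(v-l)$. With $q=e^{-2\pi^2t^2}$, Poisson summation and Jacobi's triple product give

$$\vartheta_t(v)=\sum_{l\in\mathbb Z}q^{l^2}e^{2\pi ilv}=\prod_{l\ge1}(1-q^{2l})\,\bigl|1+q^{2l-1}e^{2\pi iv}\bigr|^2. \tag{S.4}$$

The logarithm of each squared modulus has mean zero in $v$. Therefore

$$\int_0^1\log\vartheta_t(v)\,dv=-\psi(t). \tag{S.5}$$

**Lemma S-1.2.** *Let $\nu$ be a non-negative measure on $\mathbb T$ of mass $rL>0$, supported on at most $N$ points. Then*

$$\frac1L\int_{\mathbb T}\log(\phi_\sigma*\nu)\le\log r-\psi(N\sigma/L).$$

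*Proof.* We may take $r=1$. By compactness there is a maximizer $\nu$. Let it have $K\le N$ distinct atoms of positive mass, and put

$$u=\phi_\sigma*\nu,\qquad H=\phi_\sigma*(1/u-1).$$

Varying the positions shows that $H'=0$ at every atom. Varying the masses shows that $H$ takes a common value at the atoms. This value is zero, because $\int H\,d\nu=\int(1-u)=0$.

Since $S(\nu-dx)\le2K$, Lemma S-1.1 shows that $u-1$ has at most $2K$ zeros, and so does $1/u-1$. By the same lemma, $H$ has at most $2K$ zeros with multiplicity. The atoms are therefore exactly double zeros, and $H$ has one strict sign elsewhere. Replacing $H$ by $-H$ if necessary, we take this sign to be positive.

Suppose $K\ge2$. Let $h$ be the smallest gap between consecutive atoms, and let a superscript $h$ denote translation to the right by $h$. We claim that $\nu=\nu^h$.

If not, then $\nu-\nu^h$ is non-zero and has at most $2K-1$ atoms, so $S(\nu-\nu^h)\le2K-2$. The functions $u-u^h$ and $1/u-1/u^h$ have the same zeros. Two applications of Lemma S-1.1 show that $\Delta=H-H^h$ has at most $2K-2$ zeros with multiplicity.

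We now exhibit $2K$ zeros. If all gaps equal $h$, every atom is a multiple zero of $\Delta$. Otherwise, divide the atoms into maximal runs $x,x+h,\dots,x+lh$, where $l\ge0$. For each run,

$$\Delta(x)<0,\qquad \Delta(x+(l+1)h)>0,$$

and $x+h,\dots,x+lh$ are multiple zeros. By parity, $\Delta$ has at least $2l+1$ zeros in $(x,x+(l+1)h)$. It has one more before the start of the next run, where it is negative again. So each run of $l+1$ atoms supplies $2(l+1)$ zeros. This contradiction proves the claim.

Thus the atoms are equally spaced and have equal masses, which is also true when $K=1$. By (S.5), the maximum equals $-\psi(K\sigma/L)\le-\psi(N\sigma/L)$. ∎

## S-2 Proofs of the results of Sections 4 and 7

### S-2.1 The EW model and random weights: Theorems 4.1 and 7.1

Both models can be written as $Y_i\sim N(\xi_i,\sigma^2)$, where the $\xi_i$ are a sample from a random measure $P$. For EW we have $P=F$, and for random weights $P=\sum_j\pi_j\delta_{\theta_j}$.

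Fix $\delta>0$ and partition $I$ into finitely many non-degenerate intervals $J$ of length at most $\delta$. The beta laws of $F(J)$, indexed by $\alpha\in[1,\infty]$, form a weakly compact family, none of whose members charges zero. For random weights, also $E\{P(J)-F(J)\}^2\le E\sum_j\pi_j^2=2/(M+1)$.

Hence in both models there is $c>0$ such that $\Pi(\min_JP(J)\ge c)\ge1/2$ for large $n$. The prior probability that every $\xi_i$ lies in the same interval as $Y_i$ is then at least $c^n/2$. Consequently, uniformly in $\sigma\le\sigma_n$,

$$\Pi\Bigl(\sum_i(Y_i-\xi_i)^2>4n\delta^2\Bigm|\boldsymbol Y_n,\sigma\Bigr)\le2c^{-n}e^{-3n\delta^2/(2\sigma_n^2)}\to0.$$

The empirical distribution of the data converges to $f_0$, so $n^{-1}\sum_i\delta_{\xi_i}$ converges to $f_0$ a posteriori. This proves Theorem 4.1.

For Theorem 7.1, condition also on $\Theta$ and on the allocations, with counts $n_j$. The weights are then $\mathrm{Dirichlet}(1+n_1,\dots,1+n_M)$. For bounded continuous $g$, the integral $\int g\,dP$ has conditional mean $n^{-1}\sum_ig(\xi_i)+O(M/n)$ and conditional variance $O(1/n)$. The theorem follows. ∎

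### S-2.2 The SB model

Put $s=M\sigma$ and $m(s)=\min(s^2,1)$. For $r>0$ define

$$W_s(r)=m(s)\{\psi(sr)-\log r\}\quad(0<s<\infty),\qquad W_0(r)=\frac1{24r^2},\qquad W_\infty(r)=-\log r,$$

and set $W_s(0)=\infty$. By (4.1), $W$ is jointly continuous on $[0,\infty]\times(0,\infty)$. Each $W_s$ is strictly decreasing and strictly convex; for $0<s<\infty$ this follows from $W_s'(r)=-m(s)B(sr)/r$.

For a probability measure $\mu$ on $\mathbb S$ whose absolutely continuous part has density $\rho$, let

$$\mathcal J_\lambda(\mu)=\int_If_0\,W_\lambda(\rho),\qquad \mathcal J^*_\lambda=\mathcal J_\lambda(\rho_\lambda).$$

The next three lemmas follow the usual pattern of Γ-convergence for location problems; compare Bouchitté, Jimenez and Rajesh (2002).

**Lemma S-2.1.** *The unique minimizer of $\mathcal J_\lambda$ is $\rho_\lambda$.*

*Proof.* By the definition of $\rho_\lambda$, the function $f_0W_\lambda'(\rho_\lambda)$ equals a negative constant $-c$ on $I$. Convexity gives

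$$\mathcal J_\lambda(\mu)\ge\mathcal J_\lambda^*+c\Bigl(1-\int_I\rho\Bigr)\ge\mathcal J_\lambda^*.$$

Equality requires $\rho=\rho_\lambda$ almost everywhere on $I$, which accounts for all the mass of $\mu$. ∎

**Lemma S-2.2.** *Suppose that $M\to\infty$, $\sigma\to0$, $s\to\lambda$ and $\mu_\Theta\to\mu$. Let $g_n\ge0$ vanish outside $I'=[-a-1,a+1]$ and satisfy $\|g_n-f_0\|_2\to0$. Then*

$$\liminf\Bigl\{-m(s)\int g_n\log p\Bigr\}\ge\mathcal J_\lambda(\mu).$$

*Proof.* **Step 1: filling the gaps.** Fix $\epsilon\in(0,1)$. Add to $\mu_\Theta$ an atom of mass $1/M$ at each point of $(\epsilon M)^{-1}\mathbb Z\cap I'$. Let $\tilde p\ge p$ be the convolution of the resulting measure with $\phi_\sigma$.

Put $d=\max\{\sigma,(\epsilon M)^{-1}\}$, which tends to zero. Every closed subinterval of $I'$ of length $d$ contains at least $\epsilon Md/2$ added atoms. Hence, for any fixed interval $J'\subset I'$ and large $n$, the added atoms in $J'$ alone contribute at least

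$$\frac\epsilon2\,\phi(d/\sigma)\ge e^{-C_\epsilon/m(s)} \tag{S.6}$$

to $\tilde p$ at every point of $J'$. The constant $C_\epsilon$ does not depend on $J'$. Since also $(\log^+\tilde p)^2\le\tilde p$, we may enlarge $C_\epsilon$ so that

$$\|m(s)\log\tilde p\|_{L^2(I')}\le C_\epsilon. \tag{S.7}$$

**Step 2: one interval.** Let $J\subset I$ be a closed interval. For $0<\delta<1$, let $J^\delta$ be its closed $\delta$-neighbourhood, of length $L$. Suppose that $J^\delta$ contains $N$ original or added atoms, counted with multiplicity. Then $r_n=N/(ML)$ satisfies $\limsup r_n\le\mu(J^\delta)/L+\epsilon$.

Repeat these $N$ atoms with period $L$, and let $u$ be their convolution with $\phi_\sigma$. Since $N\sigma/L=sr_n$, Lemma S-1.2 gives

$$-m(s)\int_{J^\delta}\log u\ge L\,W_s(r_n).$$

On $J$ we have $\tilde p\le u+C\phi_\sigma(\delta)$. The last term is $o(u)$ uniformly, by (S.6) and because $\sigma^2/m(s)=\max(\sigma^2,M^{-2})\to0$. Applying (S.6) also on $J^\delta\setminus J$, we obtain

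$$-m(s)\int_J\log\tilde p\ge L\,W_s(r_n)-2\delta C_\epsilon-o(1).$$

Let $n\to\infty$ and then $\delta\to0$. By monotonicity and continuity of $W$,

$$\liminf\Bigl\{-m(s)\int_J\log\tilde p\Bigr\}\ge|J|\,W_\lambda\Bigl(\frac{\mu(J)}{|J|}+\epsilon\Bigr). \tag{S.8}$$

**Step 3: summation.** Divide $I$ into $2^l$ equal closed intervals $J$. On the interior of each, let $\bar f_l$ be the average of $f_0$ and let $\bar r_l=\mu(J)/|J|$. By (S.7) and (S.8), the lower limit in the lemma is at least

$$\int_I\bar f_l\,W_\lambda(\bar r_l+\epsilon)-C_\epsilon\|\bar f_l-f_0\|_2.$$

As $l\to\infty$, we have $\bar f_l\to f_0$ uniformly, and $\bar r_l\to\rho$ almost everywhere by Lebesgue differentiation. The integrands are bounded in $L^2$, because $|W_\lambda(r+\epsilon)|\le C(1+\sqrt r)$ and $\int\bar r_l\le2$. The expression therefore tends to $\int_If_0W_\lambda(\rho+\epsilon)$. Monotone convergence as $\epsilon\downarrow0$ completes the proof. ∎

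Now let $s_n=M\sigma_n\to\lambda$, and let $z_j$ be the $(j-\frac12)/M$ quantile of $\rho_\lambda$. For a positive sequence $\epsilon_n\to0$, let $A_n$ be the set of $(\Theta,\sigma)$ such that, after relabelling the means,

$$\max_j|\theta_j-z_j|\le\epsilon_n/M,\qquad (1-\epsilon_n)\sigma_n\le\sigma\le\sigma_n.$$

**Lemma S-2.3.** *Uniformly over $A_n$, the function $m(s_n)\log p$ is bounded on $I$, and $-m(s_n)\int f_0\log p\to\mathcal J_\lambda^*$.*

*Proof.* Write $\rho=\rho_\lambda$. On $A_n$ we have $s/s_n\to1$, and $M(\theta_{j+1}-\theta_j)\rho(\theta_j)\to1$ uniformly in $j$. All gaps, including the two at the ends of $I$, lie between $c/M$ and $C/M$. It follows that

$$c\,\phi(\max\{1,C/s\})\le p\le C(1+1/s)\quad\text{on }I,$$

which proves boundedness.

Write $x=\theta_j+v(\theta_{j+1}-\theta_j)$ with $0\le v<1$. The following hold uniformly for $x$ in compact subsets of $(-a,a)$.

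* If $0<\lambda<\infty$, dominated convergence in the sum $p(x)=s^{-1}\sum_l\phi((x-\theta_{j+l})/\sigma)$ gives $p(x)=\rho(x)\vartheta_{\lambda\rho(x)}(v)+o(1)$.
* If $\lambda=\infty$, the same sum is a Riemann sum of mesh $O(1/s)$, and $p(x)=\rho(x)+o(1)$.
* If $\lambda=0$, let $d$ be the distance from $x$ to the nearest mean. Then $s^{-1}\phi(d/\sigma)\le p(x)\le Cs^{-1}\phi(d/\sigma)$, so that $-s^2\log p(x)=\min(v,1-v)^2/\{2\rho(x)^2\}+o(1)$.

Average over $v$ in each gap, using (S.5) in the first case and $\int_0^1\min(v,1-v)^2dv=1/12$ in the third. In all cases the average of $-m(s)\log p$ over the gap is $W_\lambda(\rho(\theta_j))+o(1)$. Now sum over the gaps, using continuity of $f_0$. Boundedness controls the neighbourhoods of $\pm a$. ∎

#### S-2.2.1 Proof of Theorem 4.2

Put $\ell_n(\Theta,\sigma)=n^{-1}\sum_i\log p(Y_i)$. Counting the $M!$ labellings in (S.2) gives, for large $n$,

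$$\Pi(A_n)\ge\Bigl(\frac{\alpha}{\alpha+M}\Bigr)^MM!\,\Bigl(\frac{c\epsilon_n}{M}\Bigr)^MG([1-\epsilon_n,1]).$$

Since $M!\ge(M/e)^M$, this is $e^{-o(n)}$ if $\epsilon_n\to0$ slowly enough. Apply (S.3) with $A=A_n$. By Lemma S-2.3, the independent summands there are bounded after multiplication by $m(s_n)$. Chebyshev's inequality and $m(s_n)\le1$ yield

$$\int e^{n\ell_n}d\Pi\ge\exp\Bigl\{-\frac{n}{m(s_n)}\bigl(\mathcal J_\lambda^*+o_P(1)\bigr)\Bigr\}. \tag{S.9}$$

To bound the likelihood from above, put $h=(nM)^{-1/2}$, and let $g_n$ be the kernel density estimator with the uniform kernel on $[-h,h]$. Since $h\to0$ and $nh\to\infty$, we have $\|g_n-f_0\|_2\to0$ in probability. By (S.1) and Jensen's inequality, for all $(\Theta,\sigma)$,

$$\ell_n\le\int g_n\log p+\frac{h^2}{6\sigma^2},\qquad\text{where}\quad m(s)\frac{h^2}{\sigma^2}\le\frac Mn\to0. \tag{S.10}$$

Let $\mathcal C$ be a closed set of probability measures on $\mathbb S$ that does not contain $\rho_\lambda$. We claim that there is $\gamma>0$ such that, for large $n$ and whenever $\|g_n-f_0\|_2\le\gamma$,

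$$-m(s_n)\,\ell_n(\Theta,\sigma)\ge\mathcal J_\lambda^*+\gamma\qquad\text{for all }\mu_\Theta\in\mathcal C,\ \sigma\le\sigma_n. \tag{S.11}$$

Suppose not. By compactness, there is a subsequence of data sets and parameters along which

$$\|g_n-f_0\|_2\to0,\quad \mu_\Theta\to\mu\in\mathcal C,\quad s\to\lambda'\le\lambda,\quad \limsup\{-m(s_n)\ell_n\}\le\mathcal J_\lambda^*.$$

By (S.10) and Lemma S-2.2, $\liminf\{-m(s)\ell_n\}\ge\mathcal J_{\lambda'}(\mu)$. There are three cases for the lower limit of $-m(s_n)\ell_n$.

* If $\lambda'>0$, it is at least $m(\lambda)\mathcal J_{\lambda'}(\mu)/m(\lambda')$. This is at least $\mathcal J_\lambda(\mu)$, because $\psi$ decreases.
* If $\lambda'=\lambda=0$, it is at least $\mathcal J_0(\mu)$, because $\mathcal J_0(\mu)>0$ and $m(s_n)\ge m(s)$.
* If $\lambda'=0<\lambda$, it is infinite, because $\mathcal J_0(\mu)>0$ and $m(s_n)/m(s)\to\infty$.

By Lemma S-2.1, the lower limit exceeds $\mathcal J_\lambda^*$ in each case. This contradiction proves (S.11).

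Together, (S.9) and (S.11) give $\Pi(\mu_\Theta\in\mathcal C\mid\boldsymbol Y_n)\le e^{-n\gamma/2}$ with probability tending to one. ∎

## S-3 Proof of Theorem 5.1

For any $k_0>0$, the kernel $\phi_k(y-\theta)/w_k(\theta)$ is bounded and continuous in $(y,\theta,k)\in I\times\mathbb S\times[k_0,\infty)$. Thus $(k,\mu)\mapsto T_k\mu$ is a bounded continuous map into $C(I)$. All the stated limits now follow from Theorems 4.1 and 4.2.

Suppose that $T_k\rho_\lambda=T_kf_0$. The analytic function $\phi_k*\{(\rho_\lambda-f_0)/w_k\}$ then vanishes on $I$, hence on $\mathbb R$. Taking Fourier transforms gives $\rho_\lambda=f_0$. By Remark 1 of Section 4.2, this happens exactly when $\lambda=\infty$ or $f_0$ is uniform.

Finally, $T_k$ is a Markov operator on $I$ with a positive continuous kernel, so it has a unique stationary density. Direct substitution shows that $w_k\mathbb I_I$ is invariant. Hence $T_kf_0=f_0$ exactly when $f_0\propto w_k$ on $I$. ∎

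## S-4 Proofs of the results of Section 6

Write $\sigma^*=\sigma_n^*$. Its definition is equivalent to

$$2\pi^2(M\sigma^*f_*)^2=\tfrac12\log M. \tag{S.12}$$

### S-4.1 The cost of the boundary

We shall use the following compactness property.

**(C)** *Let $\nu_n\ge0$ satisfy $\int(\sqrt{\phi*\nu_n}-\sqrt{b_n})^2\le C$ for some functions $0\le b_n\le C$. Then $\nu_n([x,x+1])$ is bounded uniformly in $n$ and $x$. Along a subsequence, $\nu_n\to\nu$ vaguely and $\phi*\nu_n\to\phi*\nu$ locally uniformly.*

Indeed, $\phi(1)\,\nu_n([x,x+1])\le\int_x^{x+1}\phi*\nu_n\le4C$. The rest follows from vague compactness and the decay of $\phi$. Since $\Lambda(v)\ge(\sqrt v-1)^2$, property (C) applies whenever $\mathcal E(\nu_n)$ is bounded.

**Lemma S-4.1.** *We have $0<\kappa<\infty$. The infimum defining $\kappa$ is unchanged if $\nu$ is required, for some $R\ge1$, to vanish on $(-\infty,-R)$ and to equal Lebesgue measure on $(R,\infty)$.*

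*Proof.* Lebesgue measure on $(0,\infty)$ has finite $\mathcal E$, so $\kappa<\infty$. If $\kappa=0$, then (C) and Fatou's lemma produce a continuous function equal to $\mathbb I_{(0,\infty)}$ almost everywhere. This is impossible.

Now let $\mathcal E(\nu)<\infty$ and $u=\phi*\nu$. Property (C) applies to the translates $\nu(R+\cdot)$. Any limit point $\nu'$ as $R\to\infty$ satisfies $\phi*\nu'=1$. It is therefore Lebesgue measure, as one sees by taking Fourier transforms of tempered distributions. Hence the translates converge to Lebesgue measure, $u(x)\to1$ as $x\to\infty$, and $c\le u\le C$ on $[0,\infty)$.

Let $\nu_R$ equal $\nu$ on $[-R,R]$, Lebesgue measure on $(R,\infty)$, and zero elsewhere. Put $u_R=u\,\mathbb I_{(-\infty,R]}+\mathbb I_{(R,\infty)}$. We show that $\phi*\nu_R-u_R\to0$ in $L^1\cap L^\infty$.

The deleted part of $\nu$ on $(-\infty,-R)$ has mass tending to zero, since $\nu((-\infty,0))\le2\int_{-\infty}^0u<\infty$. Apart from its contribution, the difference equals

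$$\phi*\{(dx-\nu)\mathbb I_{(R,\infty)}\}\ \text{ on }(-\infty,R],\qquad \phi*\{(\nu-dx)\mathbb I_{(-\infty,R]}\}\ \text{ on }(R,\infty).$$

At the point $R+y$ this is bounded in modulus by $Ce^{-y^2/2}$. By convergence of the translates, it tends to zero locally uniformly in $y$. This gives the asserted convergence. Since $\Lambda$ is locally Lipschitz on $(0,\infty)$, it follows that $\mathcal E(\nu_R)\to\mathcal E(\nu)$. ∎

### S-4.2 Approximation above and below the critical bandwidth

**Lemma S-4.2.** *Let $\nu$ have the restricted form in Lemma S-4.1. For $\sigma\in[\sigma^*,2\sigma^*]$ there are points $\theta_1^\sigma,\dots,\theta_M^\sigma$, within distance $R\sigma$ of $I$, with the following property. Uniformly over such $\sigma$ and over $\max_j|\theta_j-\theta_j^\sigma|\le\sigma^3$, the function $\log(p/f_0)$ is bounded on $I$, and*

$$KL(f_0,p)/\sigma\to\{f_0(-a)+f_0(a)\}\,\mathcal E(\nu).$$

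*Proof.* Put $I_\sigma=(-a+R\sigma,a-R\sigma)$. Let $\zeta$ be the sum of three measures:

* $f_0(x)\,dx$ restricted to $I_\sigma$;
* the image of $\sigma f_0(-a)\,\nu|_{[-R,R]}$ under $y\mapsto-a+\sigma y$;
* the image of $\sigma f_0(a)\,\nu|_{[-R,R]}$ under $y\mapsto a-\sigma y$.

Its mass is $Z=1+O(\sigma)$. Let $\Omega$ be the distribution function of $\zeta/Z$, and let $\theta_j^\sigma$ be its $(j-\frac12)/M$ quantile. The empirical distribution function of these points is within $1/(2M)$ of $\Omega$. Moving each point by at most $\sigma^3$ changes $p$ by $O(\sigma)$ uniformly. Integration by parts therefore gives

$$\|p-\phi_\sigma*\zeta/Z\|_\infty=O\bigl((M\sigma)^{-1}+\sigma\bigr)=o(1).$$

It follows that $c\le p\le C$ on $I$, and that for each fixed $y$

$$p(-a+\sigma y)\to f_0(-a)(\phi*\nu)(y),\qquad p(a-\sigma y)\to f_0(a)(\phi*\nu)(y). \tag{S.13}$$

We next show that, if $x$ is at distance $\sigma y$ from $\{-a,a\}$, then uniformly in $x$

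$$|p(x)-f_0(x)|\le Ce^{-cy^2}+o(\sqrt\sigma)\,\mathbb I_I(x). \tag{S.14}$$

Every interval of length $\sigma$ has $\mu_\Theta$-mass $O(\sigma)$. This proves (S.14) when $x\notin I$ or $y\le2R$.

Let $x\in I$ and $y>2R$. At a cost of $O(\sigma)$ we may take $\theta_j=\theta_j^\sigma$. Put $r=f_0(x)/Z$, and compare the means with the lattice

$$z_j=x+\frac{(j-\frac12)/M-\Omega(x)}{r},\qquad j\in\mathbb Z.$$

If $\theta_j\in I_\sigma$, then $f_0(x)(z_j-x)=\int_x^{\theta_j}f_0$. So $z_j-x$ and $\theta_j-x$ have the same sign and comparable size, and the Lipschitz condition gives $|z_j-\theta_j|\le C(z_j-x)^2$. Replacing these means by the $z_j$ changes $p(x)$ by at most

$$\frac CM\sum_{j\in\mathbb Z}\frac{(z_j-x)^2}{\sigma^2}\,e^{-c(z_j-x)^2/\sigma^2}=O(\sigma).$$

All remaining means and lattice points are at distance at least $c\sigma y$ from $x$, and contribute at most $Ce^{-cy^2}$. By (S.4) and (S.12), the full lattice sum is

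$$\frac1M\sum_{j\in\mathbb Z}\phi_\sigma(x-z_j)=r+O\bigl(e^{-2\pi^2(M\sigma r)^2}\bigr)=f_0(x)+O(\sigma+M^{-1/2}).$$

Here we used $Z=1+O(\sigma)$ and $\sigma\log M\to0$. Since $M^{-1/2}=o(\sqrt\sigma)$, this proves (S.14).

Finally, $KL(f_0,p)=\int_If_0\Lambda(p/f_0)+\int_{I^c}p$. The first integrand is at most $C(p-f_0)^2$. By (S.14), the region $y>y_0$ contributes at most $\sigma\{Ce^{-cy_0^2}+o(1)\}$. On the remaining region use (S.13) and bounded convergence, and then let $y_0\to\infty$. ∎

The next lemma counts dimensions of band-limited functions, an idea that goes back to Landau (1967). Ma, Wu and Yang (2024) use a related rank argument for trigonometric moment matrices.

**Lemma S-4.3.** *Suppose that $\mu_\Theta\to f_0$ and $\sigma\le\gamma\sigma^*$, where $0<\gamma<1$ is fixed. Then $\|p-f_0\|_1\ge M^{-1/2+c}$ for some $c>0$ and all large $n$.*

*Proof.* Fix $r\in(f_*,f_*/\gamma)$. Near a minimum of $f_0$, choose a closed interval $J$ and an open interval $J'$ such that $J\subset J'\subset I$ and $\int_{J'}f_0<r|J|$. Put $h=1/(rM)$, and let $e(x)$ be the vector with coordinates

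$$e_l(x)=\frac{\sin\pi(x/h-l)}{\pi(x/h-l)},\qquad l\in\mathbb Z,\quad lh\in J.$$

We have $|e(x)|^2\le1$ and $\int e_le_{l'}=h\,\delta_{ll'}$.

Let $Q$ be the orthogonal projection onto the orthogonal complement of $\{e(\theta_j):\theta_j\in J'\}$. Then

$$\operatorname{rank}Q\ge rM|J|-M\int_{J'}f_0-o(M)\ge cM.$$

The function $\tau(x)=|Qe(x)|^2$ takes values in $[0,1]$ and vanishes at every mean in $J'$. Its integral is $h\operatorname{rank}Q\ge c$. Outside $J'$, both its supremum and its integral are $O(h)$. Hence, for large $n$,

$$\int\tau f_0-\int\tau\,d\mu_\Theta\ge c. \tag{S.15}$$

The Fourier transform of $\tau$ is supported in $[-2\pi/h,2\pi/h]$. Bernstein's inequality therefore gives $\|\tau^{(2l)}\|_\infty\le(2\pi/h)^{2l}$. The function

$$w=\sum_{l\ge0}\frac{(-\sigma^2/2)^l}{l!}\,\tau^{(2l)}$$

has Fourier transform $e^{\sigma^2\xi^2/2}\hat\tau(\xi)$, so $\phi_\sigma*w=\tau$. By (S.12),

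$$\|w\|_\infty\le e^{2\pi^2\sigma^2/h^2}\le M^{(r\gamma/f_*)^2/2}.$$

The left side of (S.15) equals $\int w\,(\phi_\sigma*f_0-p)$. Since $f_0$ has bounded variation, $\|\phi_\sigma*f_0-f_0\|_1\le C\sigma$. We conclude that

$$\|p-f_0\|_1\ge cM^{-(r\gamma/f_*)^2/2}-C\sigma.$$

As $r\gamma<f_*$, the lemma follows. ∎

### S-4.3 Nearly optimal mixtures

For $0<\beta\le1/2$, put $\Lambda_\beta(v)=v-1-(v^\beta-1)/\beta$ and

$$D_\beta(p)=\frac1\beta\Bigl(1-\int f_0^{1-\beta}p^\beta\Bigr)=\int_If_0\Lambda_\beta(p/f_0)+\int_{I^c}p.$$

Such divergences are a standard tool under misspecification (Kleijn and van der Vaart, 2006). We have $\Lambda_{1/2}(v)=(\sqrt v-1)^2$, and $\Lambda_\beta\uparrow\Lambda$ as $\beta\downarrow0$. Thus

$$\tfrac14\|p-f_0\|_1^2\le\int(\sqrt p-\sqrt{f_0})^2\le D_\beta(p)\le KL(f_0,p). \tag{S.16}$$

**Lemma S-4.4.** *Let $\beta\to0$, and let $(\Theta,\sigma)$ be any sequence with $\limsup D_\beta(p)/\sigma^*\le\Gamma$. Then $\sigma/\sigma^*\to1$ and $KL(f_0,p)/\sigma^*\to\Gamma$.*

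*Proof.* By (S.16), $\|p-f_0\|_1=O(\sqrt{\sigma^*})$. This forces $\sigma\to0$, because uniformly Lipschitz densities cannot converge in $L^1$ to a density with a jump. Hence $\mu_\Theta\to f_0$. Since $\sqrt{\sigma^*}=M^{-1/2+o(1)}$, Lemma S-4.3 gives $\liminf\sigma/\sigma^*\ge1$.

In particular $D_\beta(p)/\sigma$ is bounded. The functions

$$p(-a+\sigma y)/f_0(-a),\qquad p(a-\sigma y)/f_0(a)$$

are convolutions of $\phi$ with non-negative measures, and by (S.16) they satisfy the hypothesis of (C). Split the integral defining $D_\beta$ at the origin, rescale each half, and apply Fatou's lemma along convergent subsequences. This gives $\liminf D_\beta(p)/\sigma\ge\Gamma$. Since $\Gamma>0$, we conclude that $\sigma/\sigma^*\to1$ and $D_\beta(p)/\sigma^*\to\Gamma$.

It remains to replace $D_\beta$ by $KL$. By (S.16), the set of points of $I$ where $p/f_0\notin[1/4,4]$ has measure at most $C_1\sigma$, for some constant $C_1$. Given $x\in[-a,0]$, choose points

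$$y\in[x,x+2C_1\sigma],\qquad z\in[x+3C_1\sigma,x+5C_1\sigma]$$

outside this set. The convex function in (S.1) is bounded at $y$ and $z$, and $(y-x)/(z-y)\le2$. It is therefore bounded below at $x$. The case $x\in[0,a]$ is symmetric. Thus $p/f_0\ge c$ on $I$, for some $c\le1$.

Both $\Lambda_\beta$ and $\Lambda$ vanish to second order at $1$, and $\Lambda_\beta''(v)=(1-\beta)v^\beta\Lambda''(v)$. So $\Lambda_\beta\ge(1-\beta)c^\beta\Lambda$ on $[c,\infty)$. Together with (S.16), this gives $KL(f_0,p)/D_\beta(p)\to1$. ∎

### S-4.4 Proof of Theorem 6.1

Put $\mathcal L_n=\sum_i\log(p/f_0)(Y_i)$ and $\beta=1/\log n$. The assumption on $M$ implies

$$M\log^2n+\sqrt n=o(n\sigma^*). \tag{S.17}$$

Fix $\epsilon>0$. By Lemmas S-4.1 and S-4.2, we can choose $\nu$ and $\epsilon'\in(0,1)$ so that, for large $n$, $KL(f_0,p)\le(\Gamma+\epsilon)\sigma^*$ on the set

$$A=\Bigl\{\sigma^*\le\sigma\le(1+\epsilon')\sigma^*,\ \max_j|\theta_j-\theta_j^\sigma|\le\sigma^3\Bigr\}.$$

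By (S.2) and (6.1), $-\log\Pi(A)\le CM\log M+o(n\sigma^*)$. On $A$, the function $\log(p/f_0)$ is bounded on $I$. Hence (S.3), Chebyshev's inequality and (S.17) give, with probability tending to one,

$$\int e^{\mathcal L_n}d\Pi\ge e^{-n(\Gamma+2\epsilon)\sigma^*}. \tag{S.18}$$

We first exclude extreme bandwidths. If $\sigma$ exceeds a large constant $\Sigma$, then $p\le f_*/e$, so $\mathcal L_n\le-n$. If $\sigma\le1/n$, then $s\to0$. In that case (S.10), Lemma S-2.2 and $\mathcal J_0^*>0$ show that $\ell_n\to-\infty$ along every sequence of data sets and parameters with $\|g_n-f_0\|_2\to0$. So $\mathcal L_n\le-n$ uniformly in this range too, with probability tending to one. By (S.18), both ranges have vanishing posterior probability.

Cover $\mathbb S^M\times[1/n,\Sigma]$ by a grid of mesh $n^{-5}$ in each coordinate, with at most $n^{CM}$ points. On $I$,

$$\sum_j|\partial_{\theta_j}\log p|+|\partial_\sigma\log p|\le Cn^3.$$

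Moving to the nearest grid point thus changes both $\mathcal L_n/n$ and $D_\beta(p)$ by $O(n^{-2})$. At each grid point,

$$Ee^{\beta\mathcal L_n}=(1-\beta D_\beta(p))^n\le e^{-n\beta D_\beta(p)}.$$

Markov's inequality and a union bound show that, with probability tending to one,

$$\mathcal L_n\le-nD_\beta(p)+CM\log^2n\qquad\text{throughout }\mathbb S^M\times[1/n,\Sigma].$$

Combining this with (S.17) and (S.18), we obtain

$$\Pi\bigl(D_\beta(p)>(\Gamma+3\epsilon)\sigma^*\mid\boldsymbol Y_n\bigr)\to0$$

in probability. Since $\epsilon$ is arbitrary, the same holds for some sequence $\epsilon_n\to0$. Lemma S-4.4 applies to every sequence of parameters in the complementary sets, so its conclusions hold uniformly on those sets. This proves the theorem. ∎
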